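\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bh}{\mathbf h}
\newcommand{\bs}{\mathbf s}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\Lrms}{L_{\mathrm{rms}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\angles}[1]{\langle #1\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Err}{Err}
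\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A Sliding Method with Exactly Optimal Communication for\\ Non-smooth Decentralized Saddle-Point Problems on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding methods solve non-smooth convex-concave problems over a network with condition number $\chi$ in $O(\sqrt\chi/\eps)$ communication rounds. This bound is optimal for the worst graph with a given $\chi$. We find the optimal accuracy for each individual network, including the constant. For any communication schedule, fixed or time-varying, directed or delayed, the dimension-free minimax value of the duality gap plus the disagreement equals $R\Gamma$. Here $R$ is the radius of the domain and $\Gamma$ is the value of an explicit semidefinite program. A sliding method with $T$ subgradient calls per node attains this value up to $O(1/\sqrt T)$. The lower bound covers all randomized methods with arbitrary messages. The new rate recovers the known rates for fixed and time-varying networks and can be smaller by a factor of order $\sqrt m$ on $m$ nodes. With a stochastic oracle, neither the noise nor the confidence level affects the number of rounds.
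\end{abstract}

\section{Introduction}

This paper concerns non-smooth saddle-point problems (SPP) whose objective is spread over the nodes of a network. They appear in robust and adversarial learning, in imaging and in the computation of barycenters. An exchange of messages usually costs much more than a local subgradient. We therefore ask what accuracy a given network allows after a given number of rounds.

Let the local functions be $L$-Lipschitz on a set of radius $R$. For minimization, Lan, Lee and Zhou \cite{LLZ} showed that $O(1/\eps)$ rounds suffice, with $O(1/\eps^2)$ local subgradient calls. Scaman et al.\ \cite{Scaman} obtained $O(\sqrt\chi LR/\eps)$ rounds and showed that some graph with condition number $\chi$ requires that many. Kuruzov, Rogozin, Yarmoshik and Gasnikov \cite{KRYG} reached the same bound for SPP by applying mirror-prox sliding \cite{LO} to a penalized problem. For bounded subgradients, and in our normalization, their main result (Theorem 3.6 and Corollary 3.7) reads
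\begin{equation}\label{eq:old}
N_{\mathrm{rounds}}=O\Big(\frac{\sqrt\chi LR}{\eps}\Big),\qquad
N_{\mathrm{calls}}=O\Big(\frac{L^2R^2}{\eps^2}+\frac{\sqrt\chi LR}{\eps}\Big).
\end{equation}
In its stochastic version both counts carry a factor $1/p$, where $p$ is the failure probability.

Later work treated time-varying networks. There $\Theta(\chi LR/\eps)$ rounds are needed in the worst case, both for minimization \cite{KBGF} and for stochastic SPP \cite{DG}. Sliding has also been applied to more general affine constraints \cite{YNRG}. On a fixed graph, averaging over a spanning tree replaces $\sqrt\chi$ by the diameter $\Delta$; see \cite{TR} for distance-based bounds in asynchronous stochastic optimization. These results do not determine the round complexity of non-smooth problems on a given network.

We determine it. To each communication schedule we attach a number $\Gamma$, defined in \eqref{eq:Gamma}, and prove the following.
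\begin{itemize}
\item A sliding method with $T$ calls per node has error at most $R\Gamma+O(LR/\sqrt T)$, for every $T\ge1$. With noise of variance $\sigma^2$, the last term becomes $O((L+\sigma)R\sqrt{\ln(e/p)/T})$ and the first is unchanged (Theorems \ref{th:det} and \ref{th:stoch}).
\item No method has a dimension-free error bound below $R\Gamma$, whatever its number of calls (Theorem \ref{th:lower}).
\item After $N$ rounds, $\Gamma\le\sqrt\chi L/(N+1)$ on a fixed graph, and $\Gamma\le12\chi L/(N+1)$ on the networks of \cite{KBGF,DG}. There are fixed and time-varying networks on which $\Gamma=\Theta(L/N)$, while the bounds through $\chi$, the diameter or the mixing time are $\Omega(\sqrt mL/N)$ (Section \ref{sec:examples}).
\end{itemize}

As in \cite{KRYG}, the consensus constraints are replaced by a penalty. Our penalty is a Huber function whose centre depends linearly on the information that has reached the node. The coefficients are Lagrange multipliers of orthogonality relations. Drori and Taylor \cite{DT} used this device to design centralized methods, and Bassett and Barkley \cite{BB} designed splitting methods under communication constraints by semidefinite programming. The main point here is that the dual of the design problem is itself a hard instance of exactly the same value. To make the instance hard for all methods, we use Nemirovski's maximum of shifted linear functions \cite{Nem94} and a random rotation, as in \cite{WWSMS}.

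\medskip\noindent\textbf{Problem statement.} The problem is
\begin{equation}\label{eq:spp}
\min_{x\in X}\max_{y\in Y}\ f(x,y)=\frac1m\sum_{i=1}^m f_i(x,y),\qquad m\ge2.
\end{equation}
Each $f_i$ is continuous and convex-concave, and only node $i$ can query it. The set $Z=X\times Y$ is convex and compact, $0\in Z$, and $\norm z\le R$ on $Z$.

\medskip\noindent\textbf{Notations.} All norms are Euclidean. We write $\Pi_Z$ for the projection onto $Z$, and $\Pi_\lambda$ for the projection onto the centred ball of radius $\lambda$. Bold letters denote tuples such as $\bz=(z_1,\dots,z_m)$, on which $m\times m$ matrices act blockwise. Let $H_i=(\nabla_xf_i,-\nabla_yf_i)$ be a fixed selection of subgradients. For $z=(x,y)$ and $u=(x',y')$ put
\[
Q_i(z,u)=f_i(x,y')-f_i(x',y),\qquad \Gap(z)=\max_{u\in Z}\frac1m\sum_iQ_i(z,u)\ge0 .
\]
The function $Q_i(\cdot,u)$ is convex, and $Q_i(z,u)\le\angles{H_i(z),z-u}$. Hence every convex combination $\bar z=\sum_k\omega_kz^k$ satisfies
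\begin{equation}\label{eq:lin}
Q_i(\bar z,u)\le\sum_k\omega_k\angles{H_i(z^k),z^k-u}.
\end{equation}
The letter $C$ denotes absolute constants.

\medskip\noindent\textbf{Paper organization.} Section \ref{sec:local} analyzes the iterations of one node. Section \ref{sec:statement} defines schedules and $\Gamma$, and Section \ref{sec:penalty} builds the penalty. The upper and lower bounds are in Section \ref{sec:main}, and Section \ref{sec:examples} evaluates $\Gamma$. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and the conclusion.

\section{The local method with an external force}\label{sec:local}

The network will act on a node only through a vector subtracted from its subgradient, which we call a force. The estimates of this section are standard. We prove them because we need them for arbitrary, adaptively chosen forces.

\begin{assumption}\label{as:lip}
There are $L_i>0$ with $\sup_Z\norm{\nabla_xf_i}^2+\sup_Z\norm{\nabla_yf_i}^2\le L_i^2$.
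\end{assumption}

Under this assumption $\norm{H_i}\le L_i$, and $Q_i(\cdot,u)$ is $L_i$-Lipschitz. We put $\bar L=\frac1m\sum_iL_i$ and $\Lrms^2=\frac1m\sum_iL_i^2$. In the rest of the section we drop the index $i$. Given forces $b^k$ with $\norm{b^k}\le L$, consider
\begin{equation}\label{eq:sgd}
z^1=0,\qquad z^{k+1}=\Pi_Z\big(z^k-\eta(g^k-b^k)\big),\quad k=1,\dots,T,
\end{equation}
and define
\[
\Reg=\max_{u\in Z}\frac1T\sum_{k=1}^T\angles{H(z^k)-b^k,z^k-u}.
\]
Expand $\norm{z^{k+1}-u}^2\le\norm{z^k-u-\eta(g^k-b^k)}^2$ and sum over $k$. This gives, for all $u\in Z$,
\begin{equation}\label{eq:ogd}
\frac1T\sum_k\angles{g^k-b^k,z^k-u}\le\frac{R^2}{2\eta T}+\frac\eta{2T}\sum_k\norm{g^k-b^k}^2 .
\end{equation}

\medskip\noindent\textbf{Deterministic case.}

\begin{lemma}\label{lem:det}
Let Assumption \ref{as:lip} hold, $g^k=H(z^k)$ and $\eta=R/(2L\sqrt T)$. Then $\Reg\le2LR/\sqrt T$.
\end{lemma}
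\begin{proof}
Use $\norm{g^k-b^k}\le2L$ in \eqref{eq:ogd}.
\end{proof}

Theorem 3.6 of \cite{KRYG} is stated under an inexact Lipschitz condition. We cover its nodewise form with the extragradient step, analyzed as in \cite{Nem04}.

\begin{assumption}\label{as:inexact}
There are $M>0$ and $\delta\ge0$ such that, at every node and for all $z,z',z''\in Z$,
\[
\angles{H(z)-H(z'),z-z''}\le\tfrac M2\norm{z-z'}^2+\tfrac M2\norm{z-z''}^2+\delta .
\]
\end{assumption}

\begin{lemma}\label{lem:eg}
Let Assumption \ref{as:inexact} hold. Let the weights $\omega_j\in(0,1/T]$ sum to one, and put $\eta_j=\omega_jT/M$ and $z^1=0$. If
\begin{equation}\label{eq:eg}
\tilde z^j=\Pi_Z\big(z^j-\eta_j(H(z^j)-b^j)\big),\qquad
z^{j+1}=\Pi_Z\big(z^j-\eta_j(H(\tilde z^j)-b^j)\big),
\end{equation}
then $\sum_j\omega_j\angles{H(\tilde z^j)-b^j,\tilde z^j-u}\le MR^2/(2T)+\delta$ for all $u\in Z$.
\end{lemma}
\begin{proof}
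Add the optimality condition of the first projection, tested at $z^{j+1}$, to that of the second, tested at $u$:
\begin{align*}
\eta_j\angles{H(\tilde z^j)-b^j,\tilde z^j-u}\le{}&\tfrac12\norm{z^j-u}^2-\tfrac12\norm{z^{j+1}-u}^2
+\eta_j\angles{H(\tilde z^j)-H(z^j),\tilde z^j-z^{j+1}}\\
&-\tfrac12\norm{\tilde z^j-z^j}^2-\tfrac12\norm{\tilde z^j-z^{j+1}}^2 .
\end{align*}
Since $\eta_jM\le1$, the last three terms add up to at most $\eta_j\delta$. Sum over $j$ and multiply by $M/T$.
\end{proof}

\noindent\textbf{Stochastic case.}

\begin{assumption}\label{as:noise}
A call of node $i$ at $z$ returns a random vector $\mathcal H_i(z)$. Conditionally on all earlier calls in the network, $\E\mathcal H_i(z)=H_i(z)$ and $\E\norm{\mathcal H_i(z)-H_i(z)}^2\le\sigma_i^2$.
\end{assumption}

We put $\bar\sigma=\frac1m\sum_i\sigma_i$. For bounds in probability we truncate the oracle, following the idea of \cite{NNTJ}. We use a consequence of \cite[Theorem 4.1]{Pin}. If $d_1,\dots,d_T$ are martingale differences in a Euclidean space, with $\norm{d_k}\le a$ and conditional second moments at most $s^2$, then
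\begin{equation}\label{eq:pin}
\Big(\E\Big\|\sum_kd_k\Big\|^q\Big)^{1/q}\le C\big(s\sqrt{qT}+aq\big),\qquad q\ge2 .
\end{equation}

\begin{lemma}\label{lem:stoch}
Let Assumptions \ref{as:lip} and \ref{as:noise} hold, and put $G=2L+\sigma$ and $\eta=R/(G\sqrt T)$.
\begin{enumerate}
\item If $g^k=\mathcal H(z^k)$, then $\E\Reg\le2(L+\sigma)R/\sqrt T$.
\item If $q\ge2$ and $g^k=\Pi_\lambda\mathcal H(z^k)$ with $\lambda=G\sqrt{T/q}$, then $(\E\max\{\Reg,0\}^q)^{1/q}\le CGR\sqrt{q/T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\E_k$ be the expectation given the past of the $k$-th call, and put $d_k=g^k-\E_kg^k$. Then $\Reg$ is at most the right side of \eqref{eq:ogd} plus
\begin{equation}\label{eq:noise}
\frac RT\Big\|\sum_kd_k\Big\|-\frac1T\sum_k\angles{d_k,z^k}+\frac{2R}T\sum_k\norm{\E_kg^k-H(z^k)} .
\end{equation}

1. Here $\E\norm{g^k-b^k}^2\le G^2$, so the right side of \eqref{eq:ogd} has mean at most $GR/\sqrt T$. The first term of \eqref{eq:noise} has mean at most $\sigma R/\sqrt T$. The other two have mean zero.

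2. Now $\norm{d_k}\le2\lambda$ and $\E_k\norm{d_k}^2\le\E_k\norm{g^k}^2\le G^2$. Also $\norm{\E_kg^k-H(z^k)}\le\E_k\norm{\mathcal H(z^k)}^2/\lambda\le G\sqrt{q/T}$. By \eqref{eq:pin}, each term of \eqref{eq:noise} has $L^q$-norm at most $CGR\sqrt{q/T}$.

The differences $\norm{g^k}^2-\E_k\norm{g^k}^2$ satisfy the conditions of \eqref{eq:pin} with $a=\lambda^2$ and $s=\lambda G$. So $\sum_k\norm{g^k}^2$ has $L^q$-norm at most $CTG^2$. Hence the right side of \eqref{eq:ogd} has $L^q$-norm at most $CGR/\sqrt T$.
\end{proof}

\section{Sliding for decentralized optimization on a given network}

\subsection{Decentralized problem statement}\label{sec:statement}

There are $N$ communication rounds. For $t=0,\dots,N$, the \emph{epoch} $a=(i,t)$ is the period of local work at node $i(a)=i$ that follows $t$ rounds. A \emph{schedule} is a partial order on the epochs such that $(i,t-1)\prec(i,t)$, and such that $(j,s)\prec(i,t)$ implies $s<t$. The relation $b\prec a$ means that the results of epoch $b$ can be delivered before epoch $a$ begins. A fixed graph gives $(j,s)\preceq(i,t)$ if and only if $\dist(j,i)\le t-s$. Directed graphs, time-varying graphs and delayed links also give schedules.

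A \emph{method} knows the schedule, the set $Z$ and the constants in the assumptions, and it may use a shared random seed. In epoch $a$, node $i(a)$ queries the value and a subgradient of its function at points of $Z$. Each query is a measurable function of the seed, the answers from the epochs $b\prec a$, and the previous answers in epoch $a$. A node makes at most $T$ calls in total. At the end of epoch $(i,N)$, node $i$ outputs a point $z_i\in Z$ in the same way. As in the lower bounds of \cite{Scaman,KBGF}, the length of messages is not restricted.

Call a tuple $\bv$ \emph{admissible} if $\sum_iv_i=0$ and $\norm{v_i}\le L_i$ for all $i$. The \emph{disagreement} of a tuple is the seminorm
\begin{equation}\label{eq:dis}
\Dis(\bz)=\min_c\frac1m\sum_iL_i\norm{z_i-c}=\max_{\bv\text{ admissible}}\frac1m\sum_i\angles{v_i,z_i}.
\end{equation}
The second equality follows from the minimax theorem. Like \cite{KRYG}, we control the gap at the local outputs together with the violation of consensus:
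\begin{equation}\label{eq:err}
\Err(\bz)=\max_{u\in Z}\frac1m\sum_iQ_i(z_i,u)+\Dis(\bz).
\end{equation}

\begin{remark}\label{rem:err}
Let Assumption \ref{as:lip} hold, and let $\hat z\in Z$ be a minimizer $c$ in \eqref{eq:dis}. Since $Q_i(\cdot,u)$ is $L_i$-Lipschitz,
\[
0\le\Gap(\hat z)\le\Err(\bz).
\]
On a fixed graph, $\Delta$ further rounds let all nodes compute the same $\hat z$, so that consensus is exact. Alternatively, one may run the method with $2L_i$ in place of $L_i$. This at most doubles the bounds below and makes them bounds on $\Err+\Dis$, hence on each term of \eqref{eq:err} separately.
\end{remark}

A \emph{monotone family} assigns to each epoch a subspace $V_a$ of some Euclidean space, so that $V_b\subseteq V_a$ whenever $b\preceq a$. Let $P_a$ be the orthogonal projection onto $V_a$. One may think of $V_a$ as the set of directions known in epoch $a$. The projections of different nodes need not commute. Define
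\begin{equation}\label{eq:Gamma}
\Gamma=\sup\Big\{\frac1m\sum_{i=1}^m\min_{0\le t\le N}\angles{v_i,P_{it}u}:\ (V_a)\text{ monotone},\ \bv\text{ admissible},\ \norm u\le1\Big\}.
\end{equation}
This number depends only on the schedule and on $L_1,\dots,L_m$, and $0\le\Gamma\le\bar L$.

A \emph{clock} is a system of weights $w_{it}\ge0$ with $\sum_tw_{it}=1$ for every $i$. It will prescribe how each node divides its work among its epochs.

\begin{lemma}\label{lem:sdp}
Put $r=m(N+2)+1$. The number $\Gamma$ is the value of a semidefinite program with an $r\times r$ matrix variable, and the supremum in \eqref{eq:Gamma} is attained in $\R^r$. Moreover, there is a clock $w$ such that
\begin{equation}\label{eq:clock}
\frac1m\sum_aw_a\angles{v_{i(a)},P_au}\le\Gamma
\end{equation}
for all monotone families, all admissible $\bv$ and all $\norm u\le1$.
\end{lemma}
\begin{proof}
The vectors $u_a=P_au$ satisfy
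\begin{equation}\label{eq:orth}
\angles{u-u_a,u_b}=0\qquad\text{for all }b\preceq a .
\end{equation}
Conversely, \eqref{eq:orth} implies $u_a=P_au$ for the monotone family $V_a=\spn\{u_b:b\preceq a\}$. So $\Gamma$ is the supremum of $\frac1m\sum_i\min_t\angles{v_i,u_{it}}$ under \eqref{eq:orth} and the constraints
\[
\norm u^2\le1,\qquad\norm{v_i}^2\le L_i^2,\qquad\Big\|\sum_iv_i\Big\|^2=0 .
\]
All constraints are linear in the Gram matrix of the $r$ vectors $u,v_i,u_a$. They imply $\norm{u_a}\le1$, so the feasible Gram matrices form a compact convex set. This proves the first statement.

The objective is the minimum over clocks of $\frac1m\sum_aw_a\angles{v_{i(a)},u_a}$. This expression is bilinear in $w$ and the Gram matrix. Exchanging the maximum and the minimum gives \eqref{eq:clock}.
\end{proof}

\subsection{Replacing the consensus constraints by a causal penalty}\label{sec:penalty}

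A \emph{filter} is a clock $w$ together with real coefficients $A_{ab}$, $b\preceq a$, such that $A_{aa}>0$. It maps vectors $(h_a)$ to the vectors
\[
\zeta_a=-\sum_{b\preceq a}A_{ab}h_b .
\]
We say that the filter \emph{has value $\gamma$} if, in every Euclidean space,
\begin{equation}\label{eq:filter}
\frac1m\sum_aw_a\Big(\angles{h_a-v_{i(a)},\zeta_a}-\angles{h_a,u}\Big)\le\gamma
\end{equation}
whenever $\norm{h_a}\le L_{i(a)}$, $\norm u\le1$ and $\bv$ is admissible.

\begin{lemma}\label{lem:dual}
Every value of a filter is at least $\Gamma$. For every $\gamma>\Gamma$ there is a filter of value $\gamma$.
\end{lemma}
\begin{proof}
Take an optimal triple in \eqref{eq:Gamma} and put $h_a=P_av_{i(a)}$. Then $\zeta_a\in V_a$ and $h_a-v_{i(a)}\perp V_a$. Inequality \eqref{eq:filter}, applied to $-u$, gives $\gamma\ge\frac1m\sum_aw_a\angles{v_{i(a)},P_au}\ge\Gamma$.

For the second statement, fix the clock of Lemma \ref{lem:sdp}. The left side of \eqref{eq:filter} equals
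\[
\Phi(A,K)=-\frac1m\sum_a\sum_{b\preceq a}w_aA_{ab}\angles{h_a-v_{i(a)},h_b}-\frac1m\sum_aw_a\angles{h_a,u},
\]
where $K$ is the Gram matrix of the vectors $h_a,v_i,u$. The function $\Phi$ is affine in each argument. The matrix $K$ ranges over a compact convex set and $A$ over a convex set. Sion's theorem \cite{Sion} gives $\inf_A\sup_K\Phi=\sup_K\inf_A\Phi$. It remains to show that $\inf_A\Phi(A,K)\le\Gamma$ for each $K$.

Suppose that this infimum is finite. The coefficients $A_{ab}$ with $b\prec a$ are free, and $A_{aa}$ is any positive number. So every epoch with $w_a>0$ satisfies
\[
\angles{h_a-v_{i(a)},h_b}=0\quad(b\prec a),\qquad \beta_a:=-\angles{h_a-v_{i(a)},h_a}\ge0 ,
\]
and the infimum equals $-\frac1m\sum_aw_a\angles{h_a,u}$. Put $\beta_a=0$ if $w_a=0$.

Enlarge the space by orthonormal vectors $e_a$ that are orthogonal to all previous vectors. Set
\[
h_a'=h_a+\sqrt{\beta_a}\,e_a,\qquad V_a=\spn\{h_b':b\preceq a\}.
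\]
This family is monotone. If $w_a>0$, then $h_a'-v_{i(a)}$ is orthogonal to $h_b'$ for all $b\preceq a$, including $b=a$. Hence $h_a'=P_av_{i(a)}$. Since $\angles{h_a,u}=\angles{h_a',u}$, the infimum equals $\frac1m\sum_aw_a\angles{v_{i(a)},P_a(-u)}$. By \eqref{eq:clock} it is at most $\Gamma$.
\end{proof}

A filter defines penalties as follows. Suppose that each epoch $b\prec a$ has produced a vector $h_b$. Put
\begin{equation}\label{eq:centre}
c_a=-R\sum_{b\prec a}A_{ab}h_b,\qquad\alpha_a=RA_{aa},\qquad
\psi_a(z)=\max_{\norm h\le L_{i(a)}}\Big\{\angles{h,c_a-z}-\frac{\alpha_a}2\norm h^2\Big\}.
\end{equation}
The function $\psi_a$ is a Huber penalty centred at $c_a$, and
\[
-\nabla\psi_a(z)=\Pi_{L_{i(a)}}\big((c_a-z)/\alpha_a\big).
\]
The next lemma makes sliding possible. The node may evaluate this force at any points, and it has to report only the average. It solves no subproblem.

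\begin{lemma}\label{lem:force}
Take a filter of value $\gamma$. In each epoch $a$, let $z_{ak}$ be arbitrary points with weights $\omega_{ak}\ge0$ such that $\sum_k\omega_{ak}=w_a$. Put
\[
h_{ak}=-\nabla\psi_a(z_{ak}),\qquad h_a=\frac1{w_a}\sum_k\omega_{ak}h_{ak},\qquad\bar z_i=\sum_{a:\,i(a)=i}\ \sum_k\omega_{ak}z_{ak},
\]
with $h_a=0$ if $w_a=0$. Then, for all $\norm u\le R$,
\[
\frac1m\sum_{a,k}\omega_{ak}\angles{h_{ak},z_{ak}-u}+\Dis(\bar\bz)\le R\gamma .
\]
\end{lemma}
\begin{proof}
Let $\bv$ be admissible and $i=i(a)$. The vector $h_{ak}$ is the projection of $(c_a-z_{ak})/\alpha_a$ onto a ball that contains $v_i$. Therefore
\[
\angles{h_{ak}-v_i,z_{ak}}\le\angles{h_{ak}-v_i,c_a-\alpha_ah_{ak}}.
\]
The right side is concave in $h_{ak}$, and $c_a-\alpha_ah_a=R\zeta_a$. Jensen's inequality gives
\[
\sum_k\omega_{ak}\angles{h_{ak}-v_i,z_{ak}}\le Rw_a\angles{h_a-v_i,\zeta_a}.
\]
Subtract $w_a\angles{h_a,u}$, sum over $a$, and apply \eqref{eq:filter} to $u/R$. We obtain
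\[
\frac1m\sum_{a,k}\omega_{ak}\angles{h_{ak},z_{ak}-u}-\frac1m\sum_i\angles{v_i,\bar z_i}\le R\gamma .
\]
The admissible set is symmetric, so maximizing over $\bv$ and using \eqref{eq:dis} completes the proof.
\end{proof}

\subsection{Main result}\label{sec:main}

Node $i$ cuts $[0,1]$ in two ways. The first partition consists of consecutive intervals $I_{i0},\dots,I_{iN}$ of lengths $w_{i0},\dots,w_{iN}$. The second consists of $T$ equal slots, one for each oracle call. For $a=(i,t)$, let $\omega_{ak}$ be the length of $I_{it}\cap[\frac{k-1}T,\frac kT]$. An epoch may contain many slots, and a slot may extend over many epochs. So Algorithm \ref{alg} needs no relation between $T$ and $N$.

\begin{algorithm}[ht]
\caption{Sliding with a causal penalty, at node $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE filter $(w,A)$, number of calls $T$, step $\eta_i$
\STATE $z_i^1:=0$
\FOR{$t=0,\dots,N$, with $a=(i,t)$}
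\STATE Form $\psi_a$ by \eqref{eq:centre} from the vectors $h_b$, $b\prec a$.
\FOR{all $k$ with $\omega_{ak}>0$, in increasing order}
\STATE $h_{ak}:=-\nabla\psi_a(z_i^k)$
\IF{$k/T\le w_{i0}+\dots+w_{it}$}
\STATE Obtain $g_i^k$ from the oracle at $z_i^k$, and put $b_i^k:=T\sum_{a':\,i(a')=i}\omega_{a'k}h_{a'k}$.
\STATE $z_i^{k+1}:=\Pi_Z\big(z_i^k-\eta_i(g_i^k-b_i^k)\big)$
\ENDIF
\ENDFOR
\STATE Put $h_a:=w_a^{-1}\sum_k\omega_{ak}h_{ak}$, or $0$ if $w_a=0$. Send $h_a$ and relay the received vectors.
\ENDFOR
\RETURN $\bar z_i=\frac1T\sum_{k=1}^Tz_i^k$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Deterministic case.}

\begin{theorem}\label{th:det}
Take any schedule, any $T\ge1$ and a filter of value $\gamma$. By Lemma \ref{lem:dual}, $\gamma$ may be any number greater than $\Gamma$.
\begin{enumerate}
\item Under Assumption \ref{as:lip}, Algorithm \ref{alg} with $g_i^k=H_i(z_i^k)$ and $\eta_i=R/(2L_i\sqrt T)$ makes $T$ calls per node, and
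\[
\Err(\bar\bz)\le R\gamma+\frac{2\bar LR}{\sqrt T}.
\]
\item Under Assumption \ref{as:inexact}, let $L_i>0$ be arbitrary weights in \eqref{eq:dis}. An extragradient version of the algorithm makes at most $2(T+N)$ calls per node, and
\[
\Err(\bar\bz)\le R\gamma+\frac{MR^2}{2T}+\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. The weights $\omega_{ak}$ of one slot of a node sum to $1/T$. So $b_i^k$ is a convex combination of forces, and $\norm{b_i^k}\le L_i$. Thus node $i$ runs \eqref{eq:sgd}. By \eqref{eq:lin},
\[
Q_i(\bar z_i,u)\le\Reg_i+\frac1T\sum_k\angles{b_i^k,z_i^k-u}
=\Reg_i+\sum_{a:\,i(a)=i}\ \sum_k\omega_{ak}\angles{h_{ak},z_i^k-u}.
\]
Average over $i$ and apply Lemma \ref{lem:force} with $z_{ak}=z_{i(a)}^k$. This gives
\begin{equation}\label{eq:split}
\Err(\bar\bz)\le R\gamma+\frac1m\sum_i\Reg_i .
\end{equation}
Now apply Lemma \ref{lem:det}.

2. A node has at most $T+N$ pairs $(a,k)$ with $\omega_{ak}>0$. For the $j$-th pair it makes the step \eqref{eq:eg} with $\omega_j=\omega_{ak}$ and $b^j=h_{ak}=-\nabla\psi_a(\tilde z^j)$. The first equation of \eqref{eq:eg} is then the optimality condition of
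\[
\tilde z^j=\arg\min_{z\in Z}\Big\{\angles{H_i(z^j),z}+\psi_a(z)+\frac1{2\eta_j}\norm{z-z^j}^2\Big\},
\]
so the step is well defined and takes two calls. The node outputs $\sum_j\omega_j\tilde z^j$. Combine \eqref{eq:lin}, Lemma \ref{lem:eg}, and Lemma \ref{lem:force} with $z_{ak}=\tilde z^j$, as in part 1.
\end{proof}

\noindent\textbf{Stochastic case.}

\begin{theorem}\label{th:stoch}
Let Assumptions \ref{as:lip} and \ref{as:noise} hold. Run Algorithm \ref{alg} with a filter of value $\gamma$ and $\eta_i=R/((2L_i+\sigma_i)\sqrt T)$. If $g_i^k=\mathcal H_i(z_i^k)$, then
\[
\E\Err(\bar\bz)\le R\gamma+\frac{2(\bar L+\bar\sigma)R}{\sqrt T}.
\]
If $p\in(0,1)$ and the oracle is truncated as in Lemma \ref{lem:stoch} with $q=\max\{2,\ln(1/p)\}$, then with probability at least $1-p$,
\[
\Err(\bar\bz)\le R\gamma+C(\bar L+\bar\sigma)R\sqrt{\frac{\ln(e/p)}T}.
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:split} holds for every realization of the noise. Part 1 of Lemma \ref{lem:stoch} gives the first bound. For the second, put $S=\frac1m\sum_i\max\{\Reg_i,0\}$. Part 2 of the lemma and Minkowski's inequality give $\norm S_{L^q}\le C(\bar L+\bar\sigma)R\sqrt{q/T}$. By Markov's inequality, $S$ exceeds $e\norm S_{L^q}$ with probability at most $e^{-q}\le p$.
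\end{proof}

\noindent\textbf{Lower bound.} The term $R\Gamma$ cannot be reduced, even for minimization with an exact oracle.

\begin{theorem}\label{th:lower}
Take any schedule, any $L_1,\dots,L_m>0$, any $T\ge1$ and $\nu\in(0,1)$. Put $\theta=\nu/(N+3)$ and $r=m(N+2)+1$, and let
\[
d\ge r+\frac2{\theta^2}\ln\frac{2m(N+1)^2(T+1)}\theta .
\]
Let $X$ be the centred ball of radius $R$ in $\R^d$, and let $Y=\{0\}$. Consider any randomized method with at most $T$ exact calls per node.
\begin{enumerate}
\item There are convex functions satisfying Assumption \ref{as:lip} on which $\E\Err(\bz)\ge R\Gamma-\nu\bar LR$.
\item Suppose that the method outputs instead a single point $\hat z$, computed from the pooled histories of all nodes. Then there are such functions on which $\E\Gap(\hat z)\ge\frac12R\Gamma-\nu\bar LR$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling, let $R=1$.

\emph{The instance.} Take an optimal triple $(V_a),\bv,u$ for \eqref{eq:Gamma} in $\R^r\subset\R^{r+1}$, and a unit vector $e\perp\R^r$. For part 1 put $g_{is}=P_{is}v_i$, $0\le s\le N$. For part 2 put
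\[
g_{is}=\frac{P_{is}v_i}{\sqrt2}\quad(0\le s\le N),\qquad g_{i,N+1}=\frac{v_i+L_ie}{\sqrt2}.
\]
In both cases $\norm{g_{is}}\le L_i$, and $P_{it}g_{is}=g_{it}$ for $t\le\min\{s,N\}$. Let $U:\R^{r+1}\to\R^d$ be a uniformly random linear isometry, independent of the seed. Define
\[
f_i(x)=\max_s\big\{-\angles{Ug_{is},x}-s\theta L_i\big\}.
\]
This function is convex and $L_i$-Lipschitz. The oracle returns its value and the gradient of the first maximizing piece.

\emph{The truncated run.} Extend the method to all sequences of answers, keeping its budget and keeping its points in $X$. Consider the run in which every call in epoch $(i,t)$ is answered using only the pieces $s\le t$. These answers depend on $U$ only through $UP_{it}$. If $b\preceq a$, then $UP_b=(UP_a)P_b$. By induction, each query or local output $x$ made in epoch $a$ of this run is a function of the seed and $UP_a$.

Fix a unit vector $\xi\perp V_a$. Given the seed and $UP_a$, the vector $U\xi$ is uniform on the unit sphere of a subspace of dimension at least $d-r$. The standard bound for spherical caps gives
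\begin{equation}\label{eq:cap}
\mathbb P\big(|\angles{U\xi,x}|\ge\theta\big)\le2\exp\big(-(d-r)\theta^2/2\big).
\end{equation}
Apply this to each query $x$ in epoch $(i,t)$ and to the directions of the vectors $g_{is}-g_{it}=(I-P_{it})g_{is}$, $s>t$. In part 1, apply it also to the output $z_i$ and the direction of $(I-P_{iN})v_i$. Zero vectors are skipped. In part 2, the point $\hat z$ depends on $U$ only through its restriction to $\R^r$, so \eqref{eq:cap} holds for $x=\hat z$ and $\xi=e$.

There are at most $m(N+1)^2(T+1)$ events in total. By the choice of $d$, with probability at least $1-\theta$ none of them occurs. Assume this from now on. At each query in epoch $(i,t)$, every piece $s>t$ is then strictly below piece $t$. So all truncated answers are the true answers, and the true run coincides with the truncated one.

\emph{Part 1.} The piece $s=N$ gives $f_i(z_i)\ge-\angles{Uv_i,z_i}-(N+1)\theta L_i$. The tuple $(Uv_i)_i$ is admissible, so \eqref{eq:dis} yields
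\[
\frac1m\sum_if_i(z_i)+\Dis(\bz)\ge-(N+1)\theta\bar L .
\]
On the other hand $f_i(Uu)\le-\min_s\angles{v_i,P_{is}u}$, so $f(Uu)\le-\Gamma$. Hence $\Err(\bz)\ge\Gamma-(N+1)\theta\bar L$.

\emph{Part 2.} The pieces $s=N+1$ and the identity $\sum_iv_i=0$ give $f(\hat z)\ge-(N+2)\theta\bar L$. Put $x^*=U(u+e)/\sqrt2\in X$. Since $\norm{u-P_{iN}u}\le1$, we have $\angles{v_i,u}+L_i\ge\angles{v_i,P_{iN}u}$. Therefore $f_i(x^*)\le-\frac12\min_{s\le N}\angles{v_i,P_{is}u}$, and $\Gap(\hat z)\ge\Gamma/2-(N+2)\theta\bar L$.

Both errors are always non-negative, and $\Gamma\le\bar L$. So the exceptional event lowers the expectation by at most $\theta\bar L$. The claimed bounds hold on average over $U$, hence for some $U$.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix a schedule, $R$ and $L_1,\dots,L_m$. Let $\Err^*_T$ be the minimax expected error of methods with $T$ exact calls per node, over all problems \eqref{eq:spp} in all dimensions that satisfy Assumption \ref{as:lip}. Then
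\[
R\Gamma\le\Err_T^*\le R\Gamma+\frac{2\bar LR}{\sqrt T},\qquad\text{so that}\qquad\lim_{T\to\infty}\Err_T^*=R\Gamma .
\]
For the duality gap of a single pooled output, the corresponding limit lies in $[R\Gamma/2,R\Gamma]$.
\end{corollary}
\begin{proof}
Let $\gamma\downarrow\Gamma$ in Theorem \ref{th:det} and $\nu\downarrow0$ in Theorem \ref{th:lower}. For the last statement use also Remark \ref{rem:err}.
\end{proof}

\subsection{Particular networks}\label{sec:examples}

By Corollary \ref{cor:exact}, an upper bound on \eqref{eq:Gamma} yields a method, and a feasible triple in \eqref{eq:Gamma} yields a lower bound.

\medskip\noindent\textbf{Fixed graphs.} Take a connected undirected graph of diameter $\Delta$. Let $s_1$ and $s_2$ be the maxima of $\Dis(\phi)$ over tuples with $\norm{\phi_i-\phi_j}\le1$ on all edges, where $\phi_i\in\R$ for $s_1$ and $\phi_i\in\R^m$ for $s_2$. These are first-moment analogues of the spread constant \cite{ABS} and of maximum variance unfolding \cite{SBXD}. Taking $c=\phi_o$ in \eqref{eq:dis} shows that
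\begin{equation}\label{eq:mean}
s_1\le s_2\le\min_o\frac1m\sum_iL_i\dist(o,i).
\end{equation}

\begin{theorem}\label{th:static}
On a fixed graph,
\[
\frac{s_1}{N+\Delta}\le\Gamma\le\frac{s_2}{N+1},\qquad\text{and}\qquad s_2\le6\sqrt{\ln m}\;s_1 .
\]
\end{theorem}
\begin{proof}
Take an optimal triple in \eqref{eq:Gamma} and put $S_i=\sum_tP_{it}$. For neighbours $i,j$ we have $P_{it}\le P_{j,t+1}$, so $S_i-S_j\le I$. By symmetry $\norm{S_i-S_j}\le1$. Hence
\[
(N+1)\Gamma\le\frac1m\sum_i\angles{v_i,S_iu}\le\Dis\big((S_iu)_i\big)\le s_2 .
\]

For the lower bound, note that $s_1$ is the maximum of a convex function over the polytope given by $\phi_1=0$ and $|\phi_i-\phi_j|\le1$ on edges. Its vertices are integral. After a shift, some maximizer $\phi$ therefore takes values in $\{0,\dots,\Delta\}$. For each integer $k$ and each sign, the numbers $P_{it}=\mathbf 1\{t\ge k\pm\phi_i\}$ are the projections of a monotone family in $\R$. With the clock of Lemma \ref{lem:sdp}, put
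\[
y_i^{k,\pm}=\sum_{t\ge k\pm\phi_i}w_{it}.
\]
By \eqref{eq:clock}, $\Dis(\by^{k,\pm})\le\Gamma$. For each sign, the tuple $\by^{k,\pm}$ is non-constant for at most $N+\Delta$ values of $k$. Also $\sum_k(y_i^{k,-}-y_i^{k,+})=2\phi_i$. Since $\Dis$ is a seminorm that vanishes on constant tuples, $2s_1\le2(N+\Delta)\Gamma$.

Finally, put $\rho(\phi)=(m^2\bar L)^{-1}\sum_{i,j}L_iL_j\norm{\phi_i-\phi_j}$. Then $\Dis\le\rho\le2\Dis$. Let $\phi$ attain $s_2$, and put $\phi_i'=\angles{g,\phi_i}$ with a standard Gaussian vector $g$. We have $\E\rho(\phi')=\sqrt{2/\pi}\,\rho(\phi)$. The expected maximum of $|\phi_i'-\phi_j'|$ over the edges is at most $2\sqrt{\ln m}$. Hence $\sqrt{2/\pi}\,s_2\le4\sqrt{\ln m}\;s_1$.
\end{proof}

On a fixed graph there are good filters that need no relaying. A \emph{gossip matrix} is a symmetric positive semidefinite matrix $W$ whose kernel consists of the constants and whose off-diagonal entries vanish outside the edges. Its condition number is $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. For a diagonal matrix $D\ge W$, consider the recursion of the primal-dual method \cite{CP}:
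\begin{equation}\label{eq:gossip}
D\bzeta^t=D\bzeta^{t-1}-W(\bzeta^{t-1}+\bs^{t-1})-\bh^t,\qquad\bs^t=\bs^{t-1}+\bzeta^t,\qquad\bzeta^{-1}=\bs^{-1}=0 .
\end{equation}
Here $\bh^t=(h_{it})_i$ and $\bzeta^t=(\zeta_{it})_i$. With the clock $w_{it}=1/(N+1)$ this is a filter, with $A_{aa}=1/D_{ii}$ at node $i$. It uses one multiplication by $W$ per round.

\begin{lemma}\label{lem:gossip}
For every gossip matrix there is a filter \eqref{eq:gossip} of value $\sqrt\chi\Lrms/(N+1)$. There is also a filter \eqref{eq:gossip} of value $2s_2/(N+1)$.
\end{lemma}
\begin{proof}
Let $\bu=(u,\dots,u)$ with $\norm u\le1$, let $\bv$ be admissible, and put $\by=-W^+\bv$, where $W^+$ is the pseudoinverse. From \eqref{eq:gossip},
\[
\bh^t-\bv=(D-W)(\bzeta^{t-1}-\bzeta^t)+W(\by-\bs^t).
\]
Put $\Phi_t=\norm{\bzeta^t-\bu}_{D-W}^2+\norm{\by-\bs^t}_W^2$. Use $W\bu=0$, $\bzeta^t=\bs^t-\bs^{t-1}$ and the inequality $2\angles{x-x',x'}\le\norm x^2-\norm{x'}^2$ in both seminorms. This gives $2\angles{\bh^t-\bv,\bzeta^t-\bu}\le\Phi_{t-1}-\Phi_t$. Since $\angles{\bv,\bu}=0$, the left side of \eqref{eq:filter} is at most
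\begin{equation}\label{eq:val}
\frac{\tr D+\angles{\bv,W^+\bv}}{2m(N+1)}.
\end{equation}
For the first claim, scale $W$ so that $\lambda_{\max}(W)=\sqrt\chi\Lrms$, and take $D=\lambda_{\max}(W)I$.

For the second, maximize $2\angles{\bv,\phi}$ over admissible $\bv$ and tuples $\phi$ with $\norm{\phi_i-\phi_j}^2\le4$ on the edges. The maximum is $4ms_2$. In terms of Gram matrices the problem is convex, and $\phi=0$ satisfies the edge constraints strictly. So there are multipliers $\mu_{ij}\ge0$ whose weighted Laplacian $W$ satisfies
\[
2\angles{\bv,\phi}-\angles{\phi,W\phi}+4\sum_{\text{edges}}\mu_{ij}\le4ms_2
\]
for all admissible $\bv$ and all $\phi$. This forces the kernel of $W$ to consist of the constants. Take $\phi=W^+\bv$ and $D=2\operatorname{diag}W\ge W$. Then $\tr D=4\sum\mu_{ij}$, so the numerator of \eqref{eq:val} is at most $4ms_2$.
\end{proof}

Lemma \ref{lem:gossip} and Theorem \ref{th:stoch} give the following improvement of \eqref{eq:old} and of its stochastic version.

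\begin{corollary}\label{cor:static}
Let Assumptions \ref{as:lip} and \ref{as:noise} hold on a fixed graph, and let $\eps\le\bar LR$. Algorithm \ref{alg}, with one gossip step per round, reaches $\Err\le\eps$ with probability at least $1-p$ using
\[
N_{\mathrm{rounds}}=O\Big(\frac{\min\{s_2,\sqrt\chi\Lrms\}\,R}\eps\Big),\qquad
N_{\mathrm{calls}}=O\Big(\frac{(\bar L+\bar\sigma)^2R^2}{\eps^2}\ln\frac ep\Big).
\]
\end{corollary}

\begin{remark}
Let $L_i=L$. On a path with an even number of nodes, $\phi_i=i$ and \eqref{eq:mean} give $s_1=s_2=Lm/4$. So the optimal error is $(1+o(1))\,mLR/(4N)$ as $N\to\infty$.

Now take a star with a path of $\lfloor\sqrt m\rfloor$ nodes attached to its centre $o$, with $m$ nodes in total. By \eqref{eq:mean}, $s_2\le2L$, so $O(LR/\eps)$ rounds suffice. The diameter is of order $\sqrt m$. On a tree, every gossip matrix is a Laplacian with positive weights. If $\mu$ is the smallest weight among the $n$ leaves of the star, then $\lambda_{\max}\ge W_{oo}\ge n\mu$ and $\lambda_{\min}^+\le2\mu$. Hence $\min\{\sqrt\chi,\Delta\}=\Omega(\sqrt m)$ for every gossip matrix.
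\end{remark}

\noindent\textbf{Time-varying networks.} We first recover the known rate. The proof is a dual form of gradient tracking with error feedback; see \cite{KBGF} for error feedback in this setting. Let $J=\frac1m\mathbf 1\mathbf 1^\top$.

\begin{theorem}\label{th:mix}
Let $0\le t_0<\dots<t_n\le N$. Suppose that there are matrices $B_1,\dots,B_n$ such that $B_k\mathbf 1=B_k^\top\mathbf 1=\mathbf 1$, $\norm{B_k-J}\le1/2$, and $[B_k]_{ij}=0$ unless $(j,t_{k-1})\prec(i,t_k)$. Then $\Gamma\le4\Lrms/(n+1)$.
\end{theorem}
\begin{proof}
Take an optimal triple in \eqref{eq:Gamma}. Let $\mathbf V_k=\bigoplus_iV_{i,t_k}$, and let $\by_k$ be the projection of $\bv$ onto $\mathbf V_k$. Put $\by_{-1}=0$ and $\by_{n+1}=\bv$. The subspaces increase, so $\sum_{k=0}^{n+1}\norm{\by_k-\by_{k-1}}^2=\norm\bv^2$.

Consider the map that sends a sequence $(\mathbf x_k)_{k=0}^n$ to $\mathbf x_0'=\mathbf x_0$, $\mathbf x_k'=B_k\mathbf x_{k-1}'+\mathbf x_k$. It preserves the property that $\mathbf x_k\in\mathbf V_k$ for all $k$. It replaces the components $J\mathbf x_k$ by their partial sums. It multiplies the $\ell_2$-norm of the sequence $\mathbf x_k^\perp=(I-J)\mathbf x_k$ by at most $2$.

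Apply this map three times to $(\by_k-\by_{k-1})_{k=0}^n$. Call the result $(\be_k)$, and put $\be_{-1}=0$. Then
\[
\be_k\in\mathbf V_k,\qquad J(\be_k-\be_{k-1})=\bs_k:=\sum_{l=0}^kJ\by_l,\qquad\sum_k\norm{\be_k^\perp}^2\le64\norm\bv^2 .
\]
We have $\bv-\by_k\perp\be_k-\be_{k-1}$ and $J\bv=0$. Hence $\angles{J\by_k,\bs_k}=\angles{\bv-\by_k,\be_k^\perp-\be_{k-1}^\perp}$. Summation by parts gives
\[
\tfrac12\norm{\bs_n}^2\le\sum_{k=0}^n\angles{J\by_k,\bs_k}=\sum_{k=0}^n\angles{\by_{k+1}-\by_k,\be_k^\perp}\le8\norm\bv^2 .
\]
With $\bu=(u,\dots,u)$ we conclude that $m(n+1)\Gamma\le\sum_{k=0}^n\angles{\by_k,\bu}=\angles{\bs_n,\bu}\le4m\Lrms$.
\end{proof}

In \cite{KBGF,DG} each round provides a mean-preserving matrix that multiplies the squared norm of zero-mean tuples by at most $1-1/\chi$. Windows of $\lceil2\chi\rceil$ rounds then satisfy Theorem \ref{th:mix}, so $\Gamma\le12\chi\Lrms/(N+1)$.

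Mixing can give a poor estimate when nodes go offline. Suppose that in round $t$ the nodes of a set $\mathcal S_t$ all communicate with each other, and that $\mathcal S_t\cap\mathcal S_{t+1}\ne\emptyset$. The rounds in which node $i$ takes part cut its epochs into intervals. Let $\tau_{it}$ be the number of epochs in the interval that contains $(i,t)$. The next bound involves the root mean square of these delays over the nodes.

\begin{theorem}\label{th:outage}
For such a schedule,
\[
\Gamma\le\frac1{N+1}\max_t\Big(\frac1m\sum_iL_i^2\tau_{it}^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Take an optimal triple. For $1\le t\le N$, let $\bar P_t$ be the projection onto $\sum_{i\in\mathcal S_t}V_{i,t-1}$. Put $\bar P_0=0$ and $\bar P_{N+1}=I$. For $i\in\mathcal S_t$ we have $P_{i,t-1}\le\bar P_t\le P_{it}$. Consecutive sets $\mathcal S_t$ intersect, so $\bar P_t$ increases with $t$.

Let $\{t^-,\dots,t^+-1\}$ be one of the intervals of node $i$. For $t$ in this interval, both $P_{it}$ and $\bar P_t$ lie between $\bar P_{t^-}$ and $\bar P_{t^+}$. So their difference has norm at most one, maps into the range of $\bar P_{t^+}-\bar P_{t^-}$, and vanishes on its orthogonal complement. These ranges are orthogonal for different intervals. Therefore
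\[
\Big\|\sum_tP_{it}u-\sum_t\bar P_tu\Big\|^2\le\sum_{t=0}^N\tau_{it}^2\norm{(\bar P_{t+1}-\bar P_t)u}^2 .
\]
Now $(N+1)\Gamma\le\Dis((\sum_tP_{it}u)_i)$. Take $c=\sum_{t=0}^N\bar P_tu$ in \eqref{eq:dis}, apply the Cauchy--Schwarz inequality over $i$, and use $\sum_t\norm{(\bar P_{t+1}-\bar P_t)u}^2\le1$.
\end{proof}

This bound is tight for rotating outages. Split the nodes into $k\ge2$ equal groups. Split the epochs into $n$ periods of length $\ell$, where $N+1=n\ell$ and $k$ divides $n$. Within period $j$, the group numbered $j$ modulo $k$ is offline, and all other nodes communicate with each other. In a round between two periods, all nodes communicate.

\begin{corollary}\label{cor:outage}
For rotating outages with $L_i=L$,
\[
\frac L{N+1}\max\Big\{\frac13,\frac\ell{2\sqrt k}\Big\}\le\Gamma\le\frac L{N+1}\sqrt{1+\frac{\ell^2}k}.
\]
\end{corollary}
\begin{proof}
We have $\tau_{it}=\ell$ for the offline group and $\tau_{it}=1$ for the other nodes, so Theorem \ref{th:outage} gives the upper bound.

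A family that is monotone for the complete graph is monotone for every schedule. On the complete graph $\Delta=1$, and the indicator of $\lfloor m/2\rfloor$ nodes gives $s_1\ge L/3$. So Theorem \ref{th:static} gives the first lower bound.

For the second, take orthonormal vectors $e_j,e_j'$, $1\le j\le n$. For $t$ in period $j$, let $V_{it}$ be spanned by all $e_l,e_l'$ with $l<j$ and by one more vector. This vector is $e_j$ if node $i$ is offline in period $j$, and $e_j'$ otherwise. The family is monotone. Put $\kappa_{ij}=1$ if $i$ is offline in period $j$, and $\kappa_{ij}=-1/(k-1)$ otherwise. Let
\[
u=\frac1{\sqrt{2n}}\sum_j(e_j+e_j'),\qquad v_i=L\sqrt{\frac{k-1}{2n}}\sum_j\kappa_{ij}(e_j-e_j').
\]
Since $\sum_i\kappa_{ij}=0$ and $\sum_j\kappa_{ij}^2=n/(k-1)$, the tuple $\bv$ is admissible. For $t$ in period $j$,
\[
\angles{v_i,P_{it}u}=\frac{L\sqrt{k-1}}{2n}|\kappa_{ij}|\ge\frac L{2n\sqrt k}=\frac{L\ell}{2(N+1)\sqrt k}.\qedhere
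\]
\end{proof}

In this example, every window that mixes the whole network contains a round between two periods. Applied to such windows, the rates of \cite{KBGF,DG} give an error of order $\ell LR/N$. For $k=m$ and $\ell=\lfloor\sqrt m\rfloor$, the optimal error is $\Theta(LR/N)$, the same as with no outages.

\section{Discussion}\label{sec:disc}

The exactly optimal method has two costs. It needs the schedule in advance, in order to solve the convex problems of Lemmas \ref{lem:sdp} and \ref{lem:dual}. It also relays vectors, up to $m$ of them per link and round on a fixed graph. The methods of \cite{KBGF,DG} need neither. The size of the design problem does not depend on the dimension or on $T$. On fixed graphs, the filter \eqref{eq:gossip} uses ordinary gossip steps and loses at most a factor $O(\sqrt{\ln m})$ for $N\ge\Delta$. We do not know whether $\Gamma$ has an elementary description up to an absolute constant on every graph.

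Exactness refers to the communication term, to the criterion \eqref{eq:err}, and to Euclidean problems of large dimension. For the duality gap of one pooled point, the bounds differ by a factor of two. We measure disagreement by a mean distance, whereas \cite{KRYG} uses a quadratic form of the gossip matrix. By Remark \ref{rem:err}, any consensus criterion can be met with $\Delta$ additional rounds. The term $O(1/\sqrt T)$ is that of the subgradient method on one machine, and we do not claim that it is optimal for each schedule.

\section{Conclusion}\label{sec:concl}

We have determined the accuracy that a given communication schedule allows for non-smooth convex-concave problems. It equals $R\Gamma$, and one minimax problem yields both the best method and the hardest instance. The method runs local subgradient steps under a Huber penalty. It recovers the rates $\sqrt\chi/\eps$ and $\chi/\eps$ and improves them by a polynomial factor on some networks. Compared with \cite{KRYG}, its number of calls for bounded subgradients does not depend on the network. The confidence level enters only the number of calls, and only through a logarithm.

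\end{document}
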